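\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,mathrsfs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[many]{tcolorbox}
\usepackage{hyperref}
\newtcolorbox{resp}{enhanced jigsaw,colback=gray!5!white,colframe=gray!80!black,size=small,boxrule=1pt,breakable}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\Risk}{\operatorname{Risk}}
\newcommand{\Int}{\operatorname{Int}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\go}{\mathsf{go}}
\newcommand{\wait}{\mathsf{wait}}

\begin{document}

\begin{abstract}
A Safe-visor architecture should keep the probability of a safety violation below a tolerance $\eta$ for every controller and every adversary, and it should seldom override a controller that is already safe. We study these goals in stochastic games with transition densities and finite horizon $H$, where the controller and the supervisor observe the state but not the adversarial inputs. A supervisor has \emph{price} $\Gamma$ if it overrides a controller of worst-case risk $\varepsilon$ with probability at most $\Gamma\varepsilon/\eta$. We construct a supervisor that bets its risk budget on the next state. It is safe for all controllers and adversaries, and its price is at most $2\ln(1+M)$, at every horizon, whenever either the adversary or the controller belongs to a given list of $M$ candidates. For $\eta\le1/4$ we prove that the best price, in the worst case over games and lists, is $\Theta(\min\{H,\log M\})$. The obstruction is a secret key shared by the controller and the adversary. Nondegenerate Gaussian noise limits this obstruction. If the adversary shifts the state by at most $\rho$ standard deviations, then price $O_\rho(\min\{\sqrt H,e^{6\rho\sqrt{\ln(1/\eta)}}\})$ is attainable with no list and in every dimension. High-dimensional games give a lower bound of the same form, with $1/3$ in place of $6$. These prices refer to an optimal safety advisor. The error of a suboptimal advisor that meets the tolerance is added once to $\varepsilon$.
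\end{abstract}

\title[Sandboxing without Observing the Adversary]{Sandboxing Unverified Controllers in Stochastic Games: The Price of Not Observing the Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
{\bf Motivations.}
A controller that cannot be verified can still operate a safety-critical plant if a trusted supervisor stands between it and the actuators. Zhong, Cao, Zamani and Caccamo~\cite{ZCZC} proposed such a \emph{Safe-visor architecture} for plants exposed to both noise and an adversary. It has two purposes. The probability of violating a specification must stay below a tolerance $\eta$, and the controller should be left to do its work as far as possible.

Their architecture reads the adversary's input after every step, in order to keep a finite abstraction synchronized with the plant. However, a pursued vehicle, an attacker or a modelling error does not report its input, and noise generally prevents one from recovering that input from the state. This is no obstacle to safety alone, since a supervisor may reject everything. We ask how much of the second purpose survives.

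{\bf Related Works.}
Run-time enforcement with a verified fallback goes back to the Simplex architecture~\cite{Sha}. For qualitative safety, shields are correct and never interfere with a safe controller~\cite{Alshiekh}. The Safe-visor architecture was developed for probabilistic safety in~\cite{ZZC,ZLCZC} and extended to games in~\cite{ZCZC}, where interference is assessed experimentally. We do not rely on the safety theorem of~\cite{ZCZC}, because Section~\ref{sec:case} gives a counterexample to it as stated.

Heck et al.~\cite{Heck} prove that, already in Markov decision processes (MDPs), a probabilistically safe shield cannot in general leave all safe policies unchanged. They construct shields with weaker, set-theoretic permissiveness guarantees. Hamel-De le Court et al.\ attach a risk budget to the state of an MDP~\cite{HBG} or of a robust MDP~\cite{HBABF}; the latter is a game with a hidden adversary. Their shields are sound and can preserve optimal behaviour, but the \emph{agent} must say how the budget is divided among successor states. A black-box controller supplies no such division. We use the same budget invariant for safety, and our problem is to choose the division without the controller's help. Wan et al.~\cite{Wan} give a union-bound ledger and a two-point impossibility result for partially observed states.

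Our supervisor draws on log-optimal betting~\cite{Kelly}, its num\'eraire property~\cite{BC,LRR}, and wealth-weighted mixing~\cite{Cover}. Its integral condition resembles the one for capital calibrators in~\cite{Dawid}. Betting has recently been used to raise alarms when a model or a certificate is wrong~\cite{Kurecka,Giacobbe}; here the model is trusted and the bets allocate risk. Our lower bounds use a subliminal channel in the spirit of~\cite{Simmons}. The factor $\sqrt H$ is related to the square-root laws of covert communication~\cite{Bash} and covert control~\cite{Santi}. Estimating Gaussian functionals by Hermite polynomials is familiar from~\cite{CaiLow}.

{\bf Contributions.}
We consider finite-horizon games with known transition densities and full state observation. We bound the probability that a controller of worst-case risk $\varepsilon$ is ever overridden by $\Gamma\varepsilon/\eta$, and call $\Gamma$ the price. With an optimal safety advisor, the results are as follows.
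\begin{enumerate}
\item We design a supervisor that is safe against all controllers and adversaries. Its price is at most $2\ln(1+M)$ as soon as \emph{one} of the two lies in a list of $M$ candidates, the other being arbitrary. Its price is at most $1$ against a single nominal adversary (Theorem~\ref{thm:main}).
\item For $\eta\le1/4$, the worst-case price is $\Theta(\min\{H,\log M\})$, so it is proportional to the length of a key that controller and adversary can share, up to the horizon. Without a list, there are three-state games in which no supervisor improves on the union bound by more than a constant factor (Theorem~\ref{thm:lower}).
\item With nondegenerate Gaussian noise and a bounded adversary, no list is needed. The worst-case price over all dimensions grows as $\sqrt H$ and then saturates at $\exp(\Theta(\sqrt{\ln(1/\eta)}))$ for small $\eta$. The upper bound covers nonlinear dynamics and all automata specifications (Theorem~\ref{thm:gauss}).
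\end{enumerate}

\section{Problem Formulation}
\subsection{Preliminaries}
Besides elementary martingale inequalities, we use three standard facts.
\begin{itemize}
\item[(P1)] For nonnegative random variables $\beta_n$, there are convex combinations $\tilde\beta_n\in\operatorname{conv}(\beta_n,\beta_{n+1},\ldots)$ that converge almost surely in $[0,\infty]$ \cite[Lemma A1.1]{DS}.
\item[(P2)] If an extended-real Borel function on a Borel subset of a product of Borel spaces attains its maximum on every nonempty section, then it has a universally measurable maximizer \cite[Proposition 7.50]{BS}.
\item[(P3)] Under a standard Gaussian measure of any dimension, a polynomial $g$ of degree at most $j$ satisfies $\|g\|_q\le(q-1)^{j/2}\|g\|_2$ for $q\ge2$ \cite[Chapter 5]{Janson}.
\end{itemize}

\subsection{Notations}
We write $a\wedge b=\min\{a,b\}$ and $a^+=\max\{a,0\}$. The symbols $\EE_d$ and $\Var_d$ refer to the Gaussian law $\mathcal N(d,I)$, and $\bar\Phi$ is the standard normal upper tail. Positive constants $c_\rho,C_\rho$ depend only on $\rho$ and may change between occurrences.

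\subsection{General Discrete-time Stochastic Games}
We use the model of~\cite{ZCZC} with a density assumption.
\begin{definition}\label{def:game}
A \emph{game} is a tuple $\mathfrak D=(X,U,W,x_0,T,Y,h)$. Here $X$ and $Y$ are Borel state and output sets, $x_0$ is the initial state, and $h:X\to Y$ is Borel. The sets $U$ and $W$ of control and adversarial inputs are compact. The kernel $T(\mathsf dx'|x,u,w)$ has a Borel density with respect to a fixed probability measure, and this density is continuous in $(u,w)$.
\end{definition}
This includes all finite games and all finite robust MDPs with a polytope of transition laws at each state--action pair. It also includes the Gaussian games of Section~\ref{sec:gauss}.

\subsection{Safety Specifications and Problem Formulation}
A specification consists of a horizon $H\ge1$, a deterministic finite automaton $\mathcal A=(Q,q_0,\Pi,\tau,F)$ for the bad prefixes, with $F$ absorbing, and a Borel labelling $L:Y\to\Pi$. We work on $S=X\times Q$. The automaton reads $L(h(x))$ at each visited state $x$, including $x_0$. This gives states $s_0,\ldots,s_H$, and a violation is the event $s_H\in B:=X\times F$. The product kernel has a density $p(s'|s,u,w)$, continuous in $(u,w)$, with respect to a probability measure $\mu$. We put
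\[
P^w_{s,u}g=\int g(s')\,p(s'|s,u,w)\,\mu(\mathsf ds').
\]

At time $k$ the controller proposes $v_k\in U$, the supervisor applies $u_k\in U$, the adversary chooses $w_k\in W$, and $s_{k+1}$ is drawn. The \emph{public histories} are $\omega_k=(s_0,v_0,u_0,\ldots,s_k)$ and $\bar\omega_k=(\omega_k,v_k,u_k)$. They contain no adversarial inputs.
\begin{definition}
A \emph{controller} $\pi$ is a sequence of Borel kernels $\pi_k(\mathsf dv|\omega_k)$. A \emph{supervisor} $\mathcal S$ is a sequence of universally measurable kernels $\mathcal S_k(\mathsf du|\omega_k,v_k)$. An \emph{adversary} $\lambda$ first draws a private parameter $\vartheta$ from a Borel space and then uses Borel kernels $\lambda_k(\mathsf dw|\vartheta,\bar\omega_k,w_0,\ldots,w_{k-1})$.
\end{definition}
All three may thus randomize and use memory. The \emph{risk} of a controller is its worst-case violation probability when $u_k=v_k$ throughout. The \emph{interference} is the probability of at least one override:
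\[
\Risk(\pi)=\sup_\lambda\PP^{\pi,\lambda}\{s_H\in B\},\qquad
\Int(\mathcal S,\pi,\lambda)=\PP^{\mathcal S,\pi,\lambda}\{\exists k:u_k\ne v_k\}.
\]
The expected fraction of accepted proposals, called the \emph{acceptance rate} in~\cite{ZCZC}, is at least $1-\Int$.

\begin{resp}
\begin{problem}\label{prob}
Let $\eta\in(0,1)$. A supervisor is \emph{$\eta$-sound} if $\PP^{\mathcal S,\pi,\lambda}\{s_H\in B\}\le\eta$ for all $\pi$ and $\lambda$. Given a set $\mathcal C$ of pairs $(\pi,\lambda)$, find an $\eta$-sound supervisor with
\[
\Int(\mathcal S,\pi,\lambda)\le\Gamma\,\frac{\Risk(\pi)}{\eta}\qquad\text{for all }(\pi,\lambda)\in\mathcal C
\]
and with $\Gamma$ as small as possible. The infimum of such $\Gamma$ is the \emph{price} of $\mathcal C$.
\end{problem}
\end{resp}
The set $\mathcal C$ enters only the interference requirement. Safety must also hold outside it.

\section{Design of Safe-visor Architecture}
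\subsection{Safety Advisor}
Let $V^*_H=\mathbf 1_B$ and $V^*_k(s)=\min_u\max_wP^w_{s,u}V^*_{k+1}$. By Scheff\'e's lemma, $P^w_{s,u}g$ is continuous in $(u,w)$ for bounded $g$. Hence these functions are Borel and have Borel optimizers.

\begin{definition}
A \emph{safety advisor with error $\kappa\ge0$} consists of Borel maps $\mathbf C_k:S\to U$ and $V_k:S\to[0,1]$ such that
\[
V_H\ge\mathbf 1_B,\qquad \bar V_k(s,\mathbf C_k(s))\le V_k(s)\ \ (k<H),\qquad V_k\le V_k^*+\kappa\ \ (k\le H),
\]
where $\bar V_k(s,u):=\max_wP^w_{s,u}V_{k+1}$.
\end{definition}
From now on we fix an advisor with $V_0(s_0)\le\eta$. If any $\eta$-sound supervisor exists, then $V^*$ gives such an advisor with $\kappa=0$.

\begin{remark}
A finite abstraction yields an advisor that does not read $w$. Take an $(\epsilon,\delta)$-approximate probabilistic relation $\mathscr R$ as in~\cite[Definition 3.2]{ZCZC}, with $\mathscr R$ and its interface Borel. Set $\hat V_H(\hat x,q)=\mathbf 1_F(q)$ and
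\[
\hat V_k(\hat x,q)=1\wedge\Big(\delta+\min_{\hat u}\max_{\hat w}\sum_{\hat x'}\hat T(\hat x'|\hat x,\hat u,\hat w)\max_{\|y-\hat h(\hat x')\|\le\epsilon}\hat V_{k+1}\big(\hat x',\tau(q,L(y))\big)\Big).
\]
Let $V_k(x,q)=\min\{\hat V_k(\hat x,q):x\mathscr R\hat x\}$, with $\min\emptyset=1$, and refine the optimal $\hat u$ at a minimizing $\hat x$. For every $w$, the lifting relates the successors except with probability $\delta$. When they are related, $V_{k+1}$ is at most the innermost maximum. This proves $\bar V_k(s,\mathbf C_k(s))\le V_k(s)$.
\end{remark}

\subsection{Design of Supervisor}
The supervisor keeps a budget $b_k\ge V_k(s_k)$ and accepts every proposal that the budget covers. It updates the budget by staking part of it on the next state. The size of the stake is set by a function that will turn out to be the price.

\begin{definition}
A \emph{price profile} is a concave nondecreasing $G:(0,\infty)\to(0,\infty)$ with $\int_1^\infty\frac{\mathsf dy}{yG(y)}=1$. Its \emph{budget function} and \emph{stake} are
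\[
f(z)=\eta\int_{1/z}^\infty\frac{\mathsf dy}{yG(y)},\qquad m(b)=\frac{\eta}{G(1/f^{-1}(b))},\qquad f(0)=m(0)=0 .
\]
\end{definition}
Since $G(y)/y$ is nonincreasing, $f$ is a concave increasing bijection of $[0,\infty)$. Moreover $f(1)=\eta$ and $m(f(z))=zf'(z)\le f(z)$. Three examples are
\begin{equation}\label{eq:profiles}
G(y)=y,\qquad G_c(y)=\Big(1+\frac yc\Big)\ln(1+c),\qquad
G_*(y)=\begin{cases}2y,&y\le1,\\ \frac12(2+\ln y)^2,&y>1,\end{cases}
\end{equation}
where $c>0$.

Suppose that $\bar V_k(s,u)<m$. A \emph{bet} with stake $m$ is an element of the convex set
\begin{equation}\label{eq:K}
\mathcal K=\big\{\beta:S\to[0,\infty)\text{ Borel}\ \big|\ m\beta\ge V_{k+1},\ P^w_{s,u}\beta\le1\text{ for all }w\in W\big\}.
\end{equation}
This set contains the \emph{default bet} $\beta^\circ=1+(V_{k+1}-\bar V_k(s,u))/m$. The next lemma is the num\'eraire property~\cite{BC,LRR} for the set~\eqref{eq:K}.

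\begin{lemma}\label{lem:kelly}
Let $\phi$ be a probability measure on $W$ and $P^\phi=\int P^w_{s,u}\,\phi(\mathsf dw)$. There is a bet $\beta^\phi$ maximizing $P^\phi\ln\beta$ over $\mathcal K$. It is $P^\phi$-almost surely positive and satisfies $P^\phi(\beta/\beta^\phi)\le1$ for all $\beta\in\mathcal K$. It can be chosen universally measurably in $(s,u,m,\phi)$.
\end{lemma}

Bets are suggested by a finite or countable \emph{list}. Each entry is an adversary or a controller and has a weight $\alpha_i>0$, with $\sum_i\alpha_i=1$.

\emph{The bet of an adversary.} Fix $\omega_H$, let $\lambda$ generate $\vartheta,w_0,w_1,\ldots$ along this fixed history, and average over these variables:
\[
\ell^\lambda(\omega_H)=\EE\prod_{k<H}p(s_{k+1}|s_k,u_k,w_k).
\]
For any $\mathcal S$ and $\pi$, this is the density of $\omega_H$ relative to the process in which successor states are drawn independently from $\mu$. Likewise, weighting the law of $w_k$ by the first $k$ factors and normalizing gives its conditional law $\phi_k$ given $\bar\omega_k$. (On null histories where normalization fails, take a fixed law.) Thus $\phi_k$ does not depend on $\mathcal S$ or $\pi$. A listed adversary suggests $\beta^{\phi_k}$.

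\emph{The bet of a controller.} For a controller $\pi$, define $r_H=\mathbf 1_B(s_H)+\kappa$ and
\begin{equation}\label{eq:r}
\bar r_k(\omega_k,v)=\max_wP^w_{s_k,v}\,r_{k+1}(\omega_k,v,v,\cdot),\qquad r_k(\omega_k)=\int\bar r_k(\omega_k,v)\,\pi_k(\mathsf dv|\omega_k).
\end{equation}
Apart from the constant $\kappa$, this is the adversary's dynamic program against $\pi$. Backward induction gives $r_k\ge V_k^*(s_k)+\kappa$. Therefore
\begin{equation}\label{eq:rfacts}
r_0=\Risk(\pi)+\kappa,\qquad r_k\ge V_k(s_k),\qquad \bar r_k:=\bar r_k(\omega_k,v_k)\ge\bar V_k(s_k,v_k).
\end{equation}
If $u_k=v_k$ and $0<\bar r_k<m$, it follows that
\begin{equation}\label{eq:cbet}
r_{k+1}(\bar\omega_k,\cdot)/\bar r_k\in\mathcal K .
\end{equation}
A listed controller suggests this bet in that case, and $\beta^\circ$ otherwise.

\begin{algorithm}
\caption{Betting supervisor.}\label{alg}
\KwIn{A safety advisor, a tolerance $\eta$, a price profile $G$, and a weighted list.}
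Set $b_0=\eta$ and $Z_0^i=1$ for all $i$\;
\For{$k=0,\ldots,H-1$}{
Apply $u_k=v_k$ if $\bar V_k(s_k,v_k)\le b_k$, and $u_k=\mathbf C_k(s_k)$ otherwise\;
\uIf{$\bar V_k(s_k,u_k)<m(b_k)$}{
Collect the suggested bets $\beta^i$ with stake $m(b_k)$\;
Put $Z_k=\sum_i\alpha_iZ_k^i$ and $\beta=\sum_i\alpha_iZ^i_k\beta^i/Z_k$, or $\beta=\beta^\circ$ if $Z_k=0$\;
Set $b_{k+1}=b_k+m(b_k)(\beta(s_{k+1})-1)$ and $Z^i_{k+1}=Z_k^i\beta^i(s_{k+1})$\;
}
\Else{
Set $b_{k+1}=b_k-\bar V_k(s_k,u_k)+V_{k+1}(s_{k+1})$ and $Z^i_{k+1}=Z^i_k$\;
}
}
\end{algorithm}

The sums in Algorithm~\ref{alg} are almost surely finite, since every bet has conditional mean at most one. We now state the main result.

\begin{resp}
\begin{theorem}\label{thm:main}
For every game as in Definition~\ref{def:game}, every specification, and every advisor with error $\kappa$ and $V_0(s_0)\le\eta$, the supervisor $\mathcal S$ of Algorithm~\ref{alg} is $\eta$-sound. Moreover, for every $M\ge1$,
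\begin{equation}\label{eq:main}
\Int(\mathcal S,\pi,\lambda)\le G(M)\,\frac{\Risk(\pi)+\kappa}{\eta}
\end{equation}
holds in each of the following cases:
\begin{enumerate}
\item[(a)] $\pi$ is arbitrary, and $\ell^\lambda\le M\alpha_i\,\ell^{\lambda_i}$ for some listed adversary $\lambda_i$;
\item[(b)] $\lambda$ is arbitrary, and $\pi$ is listed with weight at least $1/M$.
\end{enumerate}
\end{theorem}
\end{resp}

For $M$ equally weighted entries, the profile $G_M$ gives the factor $2\ln(1+M)$, and $G_{M\ln M}$ gives $(1+o(1))\ln M$. For one entry, $G(y)=y$ gives the factor $1$. The profile $G_*$ handles all weights of a countable list at once. The advisor's error appears once and is not multiplied by $H$.

The proof, in Appendix~\ref{app:main}, rests on two observations. First, by~\eqref{eq:cbet}, the remaining risk of the unknown controller evolves like the wealth of an admissible bettor. It therefore cannot be expected to outgrow the wealth of a log-optimal bettor who forecasts correctly. Second, mixing over the list may lose a factor $M$ in wealth, but under $G_c$ the budget function is $\eta\ln(1+cz)/\ln(1+c)$. Such a loss costs only about $\ln M$ stakes.

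\begin{corollary}\label{cor}
\begin{enumerate}
\item[(i)] Draw $(\pi,\lambda)$ from Borel-parametrized families, with a joint law whose density relative to the product of its marginals is at most $M$. For every price profile, there is an $\eta$-sound supervisor with $\EE\Int\le G(M)(\EE\Risk(\pi)+\kappa)/\eta$.
\item[(ii)] Let $2\le|W|<\infty$. Consider adversaries that draw $w_k$ afresh from an unknown fixed law depending only on a known Borel feature of $(s_k,u_k)$ with $J$ values. The price of all pairs with such an adversary is $O(J|W|\log(H|W|))$.
\end{enumerate}
\end{corollary}
In (i), independence gives the factor $1$, and conditional independence given a uniform $n$-bit key gives $O(n)$. Part (ii) covers an unknown fixed model within a finite polytopic robust MDP.

\begin{remark}\label{rem:observed}
If $w_k$ is reported to the supervisor after each step, as in~\cite{ZCZC}, one may take $\phi_k$ to be the point mass at $w_k$. The proof of Theorem~\ref{thm:main}, conditioned also on the adversarial inputs, then gives price at most $1$ for all pairs. The lower bounds below therefore measure the cost of hiding $w$.
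\end{remark}

In a finite game, a log-optimal bet solves a concave program with one variable per successor state. A list of adversaries can be replaced by their mixture, so one such program and one Bayesian update per step suffice. For continuous states the program is infinite-dimensional, and we make no claim about its running time.

\subsection{Optimality of the Supervisor}
\begin{resp}
\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(i)] Under the assumptions of Theorem~\ref{thm:main}, some $\eta$-sound supervisor satisfies $\Int\le H(\Risk(\pi)+\kappa)/\eta$ for all pairs.
\item[(ii)] Let $\eta\le1/4$ and $M\ge2$. There is a three-state game with $V_0^*(s_0)=0$, and a set of at most $M$ deterministic pairs, whose price is at least $\frac1{12}\min\{H,\lfloor\log_2M\rfloor\}$.
\item[(iii)] For every $\varepsilon\in(0,1)$ there is a three-state game with $V_0^*(s_0)=0$ and the following property. For every $H$, $\eta$ and $\eta$-sound supervisor, some pair with $\Risk(\pi)\le\varepsilon$ has acceptance rate at most $\eta/(1-e^{-\varepsilon H/2})$.
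\end{enumerate}
\end{theorem}
\end{resp}
The proof is in Appendix~\ref{app:lower}. Together with Theorem~\ref{thm:main}, it determines the worst-case price of sets involving at most $M$ adversaries, or at most $M$ controllers, as
\[
\Theta(\min\{H,\log M\}),
\]
with absolute constants for $\eta\le1/4$. In (iii), the acceptance rate $\eta$ can be obtained by tossing one coin at the start and trusting the controller with probability $\eta$. Over long horizons no supervisor guarantees appreciably more, however small $\varepsilon$ is.

\subsection{Games with Gaussian Noise}\label{sec:gauss}
\begin{definition}
Let $\rho>0$. A game is \emph{$\rho$-Gaussian} if $X$ is a Euclidean space and
\[
x_{k+1}=\Psi(x_k,u_k)+R(x_k,u_k)\,\xi_k,\qquad \xi_k=d(x_k,u_k,w_k)+\varsigma_k .
\]
Here the $\varsigma_k$ are independent $\mathcal N(0,I)$ vectors, $R$ is invertible, and $\|d\|\le\rho$. The maps $\Psi,R,d$ are Borel, and continuous in the inputs.
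\end{definition}
The supervisor can compute the residual $\xi_k$, but not its two summands.

\begin{resp}
\begin{theorem}\label{thm:gauss}
Put $t_\eta=\sqrt{\ln(1/\eta)}$.
\begin{enumerate}
\item[(i)] For every $\rho$-Gaussian game, every specification, and every advisor with error $\kappa$ and $V_0(s_0)\le\eta$, there is an $\eta$-sound supervisor such that, for all $\pi$ and $\lambda$,
\[
\Int(\mathcal S,\pi,\lambda)\le C_\rho\min\big\{\sqrt H,\ e^{6\rho t_\eta}\big\}\,\frac{\Risk(\pi)+\kappa}{\eta}.
\]
\item[(ii)] For every $H$ and $\eta\le1/4$, there is a $\rho$-Gaussian game of dimension at most $C_\rho H$, with an invariance specification and $V^*_0(s_0)\le\eta$, in which the price of all pairs is at least $c_\rho\min\{\sqrt H,e^{\rho t_\eta/3}\}$.
\end{enumerate}
\end{theorem}
\end{resp}
For fixed $\rho$, the price is thus at most $\eta^{-o(1)}$ as $\eta\to0$, uniformly in the horizon, the dimension and the automaton. The supervisor, constructed in Appendix~\ref{app:gauss}, pays a premium at each step for the chance of jumping to a dangerous state. When that chance is very small, a clipped polynomial of the residual estimates it to within a constant factor in expectation, simultaneously for all hidden inputs.

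\section{Case Studies}\label{sec:case}
Both studies are analytical.

{\bf A delayed violation:}
Let $X=\{0,1,2\}$, $x_0=0$ and $U=\{0,1\}$, with a trivial adversary, and let state $2$ be forbidden. At state $0$, input $0$ keeps the state, while input $1$ leads to state $1$ with probability $\eta$ and otherwise keeps it. State $1$ always leads to state $2$. Use the game as its own abstraction, with $\epsilon=\delta=0$, and let the controller always propose $1$.

The supervisor of~\cite[Definition 3.7]{ZCZC} accepts when $1-\mathcal C_1(k)\mathcal C_2(k)\le\eta$. Here $\mathcal C_1$ is the product of past one-step survival probabilities, and $\mathcal C_2$ is the survival probability if the advisor takes over after the present step. While the state is $0$, we have $\mathcal C_1=1$ and $\mathcal C_2\ge1-\eta$, so every proposal is accepted. The violation probability is $1-(1-\eta)^{H-1}$, which exceeds $0.99$ for $\eta=0.01$ and $H=600$. Hence \cite[Theorem 3.8]{ZCZC} fails as stated. Algorithm~\ref{alg} accepts the first proposal and has budget $0$ if the state remains $0$. Its violation probability is exactly $\eta$ for $H\ge2$.

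{\bf Quadrotor tracking:}
Each axis of the model in~\cite{ZCZC} has disturbance matrix $D=-[0.005;0.1]$, noise matrix $R=\operatorname{diag}(0.004,0.045)$, and $|w|\le0.6$, with $H=600$ and $\eta=0.01$. Consider any controller with $\Risk(\pi)+\kappa\le10^{-4}$. The union bound of Theorem~\ref{thm:lower}(i) says nothing about it.

List the uniformly random vehicle used in the simulations of~\cite{ZCZC}, and take $G(y)=y$. Against that vehicle, the whole mission runs without an override with probability at least $0.99$. With a list of $10^6$ vehicle behaviours and $G_c$ for $c=1.5\cdot10^7$, the factor in~\eqref{eq:main} is below $18$. The probability is then at least $0.82$ for each listed behaviour. In both cases safety holds against every vehicle, and its acceleration is never measured. The model is also $\rho$-Gaussian with $\rho\approx1.53$, but the constants in our proof of Theorem~\ref{thm:gauss} are too large to help at this horizon.

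\section{Conclusions}
When adversarial inputs are hidden, the cost of sandboxing is governed by what the controller and the adversary can know about each other. A betting supervisor pays a price logarithmic in the number of candidates for either one, and this is optimal in the worst case, up to constants and the cap $H$. Gaussian noise with a bounded adversary gives a horizon-free price without any list. Efficient implementation for continuous states, the exact constant in the Gaussian exponent, and the Gaussian price in a fixed dimension remain open.

\appendix
\section{Proof for Theorem~\ref{thm:main}}\label{app:main}
Let $\mathcal G_k$ be generated by $\bar\omega_k$, and $\mathcal F_k$ by $(\vartheta,\bar\omega_k,w_0,\ldots,w_k)$. At time $H$ we only add $s_H$, and we put $\bar r_H=r_H$. The proposal $v_{k+1}$ depends only on $\omega_{k+1}$. Hence, given everything up to $s_{k+1}$, the mean of $\bar r_{k+1}$ is $r_{k+1}$. By~\eqref{eq:r}, under every adversary,
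\begin{equation}\label{eq:super}
\EE\bar r_0=r_0,\qquad \EE[\bar r_{k+1}|\mathcal F_k]\le\bar r_k\quad\text{on }\{u_k=v_k\}.
\end{equation}

{\bf Proof of Lemma~\ref{lem:kelly}.}
The supremum is finite, because $\beta^\circ$ is bounded away from zero and $P^\phi\beta\le1$ on $\mathcal K$. By (P1) and concavity, some maximizing sequence $\beta_n$ converges $\mu$-almost everywhere to a limit $\beta^\phi$. Fatou's lemma gives $P^w_{s,u}\beta^\phi\le1$ for all $w$. The set where the limit is infinite or undefined is thus null for every $P^w_{s,u}$, and we put $\beta^\phi=\beta^\circ$ there. Then $\beta^\phi\in\mathcal K$.

The bound $P^\phi\beta_n\le1$ makes $(\ln\beta_n)^+$ uniformly integrable. The reverse Fatou lemma shows that $\beta^\phi$ is a maximizer, and in particular it is almost surely positive. For $\beta\in\mathcal K$ and $0<t\le1/2$, optimality yields
\[
P^\phi\big[t^{-1}\ln(1-t+t\beta/\beta^\phi)\big]\le0 .
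\]
The integrand is at least $-2$. Letting $t\downarrow0$ and using Fatou's lemma gives $P^\phi(\beta/\beta^\phi)\le1$.

For measurability, view bets as elements of the Polish space $L^0_+(\mu)$. This space has a jointly Borel choice of representatives, obtained from limits of averages of $\arctan\beta$ over refining finite partitions that generate the Borel sets. By continuity of $p$ and Fatou's lemma, it suffices to impose the constraints in~\eqref{eq:K} for $w$ in a countable dense set. The feasible set and the objective are therefore Borel jointly with $(s,u,m,\phi)$, and (P2) applies. Taking the maximum with $V_{k+1}/m$ makes the lower constraint hold everywhere. \qed

\medskip
{\bf Proof of Theorem~\ref{thm:main}.}
\emph{Step 1: soundness.} Suppose that $b_k\ge V_k(s_k)$, as is true for $k=0$. The applied input satisfies $\bar V_k(s_k,u_k)\le b_k$, whether it is the proposal or the advisor's input. Since also $m(b_k)\le b_k$, both updates in Algorithm~\ref{alg} give
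\[
b_{k+1}\ge V_{k+1}(s_{k+1}),\qquad \EE[b_{k+1}|\mathcal F_k]\le b_k .
\]
Consequently $\PP\{s_H\in B\}\le\EE b_H\le\eta$.

\emph{Step 2: reduction to a wealth ratio.} Let $r,\bar r$ belong to the actual controller $\pi$, and write $Z_k=\sum_i\alpha_iZ_k^i$ for all $k$. Let $\sigma$ be the first $k<H$ with $\bar r_k=0$ or $\bar r_k\ge m(b_k)$, and let $\sigma=H$ if there is none. For $k<\sigma$,
\[
\bar V_k(s_k,v_k)\le\bar r_k<m(b_k)\le b_k,
\]
so the proposal is accepted and a bet is placed. If $\bar r_\sigma=0$, then by~\eqref{eq:rfacts} and~\eqref{eq:super}, almost surely $\bar r$ stays zero and all remaining proposals are accepted. Hence $\Int\le\PP(\mathsf E)$, where $\mathsf E=\{\sigma<H,\ \bar r_\sigma>0\}$.

We claim that $b_k\ge f(Z_k)$ for $k\le\sigma$. This holds at $k=0$. If $k<\sigma$ and $z=f^{-1}(b_k)\ge Z_k$, then concavity gives, with $\beta=\beta(s_{k+1})$,
\[
b_{k+1}=f(z)+f'(z)(z\beta-z)\ge f(z\beta)\ge f(Z_{k+1}).
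\]
On $\mathsf E\cap\{Z_\sigma>0\}$ we therefore have $\eta\le\bar r_\sigma G(1/Z_\sigma)$.

Choose a supporting line $G(y)\le\gamma_0+\gamma_1y$ with equality at $y=M$. Here $\gamma_0\ge0$ since $G>0$, and $\gamma_1>0$ since $G$ is unbounded. By~\eqref{eq:super}, $\EE\bar r_\sigma\le r_0$. With the convention $\bar r_\sigma/0=\infty$ on $\mathsf E$, we obtain
\begin{equation}\label{eq:reduce}
\eta\,\Int(\mathcal S,\pi,\lambda)\le\gamma_0r_0+\gamma_1\Xi(\pi,\lambda),\qquad \Xi(\pi,\lambda):=\EE\big[\mathbf 1_{\mathsf E}\,\bar r_\sigma/Z_\sigma\big].
\end{equation}
It remains to prove $\Xi(\pi,\lambda)\le Mr_0$.

\emph{Step 3: case (a).} First let the adversary be $\lambda_i$. Given $\mathcal G_k$, the next state has law $P^{\phi_k}$. On $\{k<\sigma\}$, Lemma~\ref{lem:kelly} applied to the bet~\eqref{eq:cbet} gives
\[
\EE\Big[\frac{\bar r_{k+1}}{Z^i_{k+1}}\Big|\mathcal G_k\Big]
=\frac{\bar r_k}{Z_k^i}\,P^{\phi_k}\Big(\frac{r_{k+1}/\bar r_k}{\beta^{\phi_k}}\Big)\le\frac{\bar r_k}{Z^i_k}.
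\]
Optional stopping and $Z_\sigma\ge\alpha_iZ^i_\sigma$ yield $\Xi(\pi,\lambda_i)\le r_0/\alpha_i$. The integrand defining $\Xi$ is a nonnegative function of $\omega_H$. Hence $\ell^\lambda\le M\alpha_i\ell^{\lambda_i}$ implies $\Xi(\pi,\lambda)\le Mr_0$.

\emph{Step 4: case (b).} Let $\pi$ be entry $i$. For $k<\sigma$ we have $Z^i_{k+1}=Z^i_kr_{k+1}/\bar r_k$. With $0/0=0$, this gives $r_{k+1}/Z^i_{k+1}\le\bar r_k/Z^i_k$ for every successor state. Also $\bar r_{k+1}=0$ almost surely when $r_{k+1}=0$. Averaging over $v_{k+1}$ shows that $\bar r_{k\wedge\sigma}/Z^i_{k\wedge\sigma}$ is a supermartingale under every adversary. Thus $\Xi(\pi,\lambda)\le r_0/\alpha_i\le Mr_0$. \qed

\medskip
{\bf Proof of Corollary~\ref{cor}.}
(i) List only the adversary $\bar\lambda$ that draws $\lambda$ from its marginal law. The density bound and Step 3 give
\[
\EE\,\Xi(\pi,\lambda)\le M\,\EE\,\Xi(\pi,\bar\lambda)\le M\,\EE r_0 .
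\]
Now average~\eqref{eq:reduce}.

(ii) Put $n=H|W|$. For every law $\nu$ on $W$, there is a law $\nu'$ with denominator $n+|W|$ and $\nu'(w)\ge\lceil n\nu(w)\rceil/(n+|W|)$. Then $\nu\le(1+1/H)\nu'$. List, with equal weights, all adversaries of the given form that use only such laws. There are at most $M'=(n+|W|+1)^{J|W|}$ of them. Every adversary in the class satisfies $\ell^\lambda\le e\,\ell^{\lambda_i}$ for some $i$. Apply case (a) with $M=eM'$, the profile $G_M$, and $V=V^*$. \qed

\section{Proof for Theorem~\ref{thm:lower}}\label{app:lower}
Suppose a supervisor accepts all proposals before a stopping time $\zeta\le H$ and follows the advisor from $\zeta$ on. Then $V_k(s_k)$ is a supermartingale from $\zeta$ on, so
\begin{equation}\label{eq:handover}
\PP\{s_H\in B\}\le\EE V_\zeta(s_\zeta),\qquad \Int\le\PP\{\zeta<H\}.
\end{equation}
The last probability can be computed in the unsupervised run. On the event $\{\zeta=0\}\in\mathcal F_0$ we have $V_\zeta(s_\zeta)\le\eta$. For soundness it thus suffices to show $\EE[V_\zeta(s_\zeta)|\mathcal F_0]\le\eta$ on $\{\zeta\ge1\}$.

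{\bf Proof of (i).}
Let $\zeta$ be the first $k<H$ with $\sum_{j\le k}\bar V_j(s_j,v_j)>\eta$, or $H$ if there is none. On $\{\zeta\ge1\}$,
\[
\EE[V_\zeta(s_\zeta)|\mathcal F_0]\le\EE\Big[\sum_{k<\zeta}V_{k+1}(s_{k+1})\Big|\mathcal F_0\Big]\le\EE\Big[\sum_{k<\zeta}\bar V_k(s_k,v_k)\Big|\mathcal F_0\Big]\le\eta .
\]
By~\eqref{eq:rfacts}, \eqref{eq:super} and Markov's inequality, $\PP\{\zeta<H\}\le Hr_0/\eta$.

{\bf Proof of (ii) and (iii).}
Fix $\theta\in(0,1)$ and $1\le n\le H$. Let $X=\{0,1,\mathsf b\}$, $x_0=0$, $U=\{\go,\wait\}$ and $W=\{0,1,*\}$. The state $\mathsf b$ is absorbing and forbidden. At the other two states:
\begin{itemize}
\item $\wait$ leaves the state unchanged;
\item $\go$ with $w\in\{0,1\}$ leads to state $w$;
\item $\go$ with $w=*$ leads to $\mathsf b$ with probability $\theta$, and otherwise to a fair random bit.
\end{itemize}
Always waiting is safe, so $V_0^*(s_0)=0$.

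For a key $c\in\{0,1\}^n$, the adversary $\lambda^c$ plays $c_k$ at times $k<n$ and $0$ afterwards. The controller $\pi^c$ proposes $\go$ at time $k$ exactly when $k<n$ and $x_{j+1}=c_j$ for every $j<k$ with $u_j=\go$.

Run $\pi^c$ unsupervised against any adversary. Each step with inputs $(\go,*)$ causes a mismatch with conditional probability at least $1/2$, and after a mismatch the controller waits forever. The expected number of these steps is at most $2$. Hence $\Risk(\pi^c)\le2\theta$.

Now fix an $\eta$-sound supervisor and draw $c$ uniformly. Against $\lambda^c$, the first $n$ proposals of $\pi^c$ are all $\go$, and each applied $\go$ reveals a fresh fair bit. Let $\PP_\circ$ be the resulting law of $\omega_n$, and let $N$ count the accepted proposals among the first $n$.

Compare this with the controller that always proposes $\go$, facing the adversary that always plays $*$. In that run, each history $\omega_n$ avoiding $\mathsf b$ has probability $\PP_\circ(\omega_n)(1-\theta)^N$. Soundness and concavity in $N$ give
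\[
\eta\ge\EE_\circ\big[1-(1-\theta)^N\big]\ge\big(1-(1-\theta)^n\big)\frac{\EE_\circ N}{n}\ge(1-e^{-\theta n})\frac{\EE_\circ N}{n}.
\]
Thus some key has $\EE N/n\le\eta/(1-e^{-\theta n})$. Taking $n=H$ and $\theta=\varepsilon/2$ proves (iii).

For (ii), take $n=\min\{H,\lfloor\log_2M\rfloor\}$ and $\theta=3\eta/n$. Since $1-e^{-3\eta}\ge2\eta$ for $\eta\le1/4$, one of the $2^n\le M$ pairs has $\Int\ge1/2$. Its risk is at most $6\eta/n$, so the price is at least $n/12$. \qed

\section{Proof for Theorem~\ref{thm:gauss}}\label{app:gauss}
We first construct the estimator used as a premium.

\begin{lemma}\label{lem:premium}
For every $\rho>0$ there is $\theta_0\in(0,1/4]$ with the following property in every dimension. Let $a\in(0,1)$, let $\mathcal D$ be a nonempty subset of $\{\|d\|\le\rho\}$, and let $g$ be a Borel function with values in $[0,1]$ and $\sup_{d\in\mathcal D}\EE_dg\le a$. Put
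\[
\theta_*=\theta_0\wedge a^4,\qquad K=3\exp\big(2\rho^2+2\rho\sqrt{2\ln(1/\theta_*)}\big).
\]
Then there is a Borel function $\psi$ with $|\psi|\le a$ such that, for all $d\in\mathcal D$,
\[
\EE_dg\le\EE_d\psi\le K\,\EE_dg,\qquad \Var_d\psi\le a\,\EE_dg .
\]
\end{lemma}

\begin{proof}
Let $\theta=\EE_0g$. If $\theta=0$, take $\psi=0$. Otherwise put $\Lambda(d)=\sqrt{2\ln(1/\EE_dg)}$. For $\delta=\|d-d'\|>0$ and $q>1$, H\"older's inequality gives
\[
\EE_dg\le(\EE_{d'}g)^{1-1/q}e^{(q-1)\delta^2/2}.
\]
Choosing $q=\Lambda(d')/\delta$ when this exceeds one shows that $\Lambda(d)\ge\Lambda(d')-\delta$. So $\Lambda$ is $1$-Lipschitz.

\emph{Case $\theta\ge\theta_*$.} By the Lipschitz bound, any two values of $\EE_dg$ on the ball differ by a factor of at most $\exp(2\rho^2+2\rho\Lambda(0))\le K$. The constant $\psi=\sup_{d\in\mathcal D}\EE_dg$ has the required properties.

\emph{Case $\theta<\theta_*$.} Let $j=\lfloor\ln(1/\theta)/22\rfloor$. Choose $\theta_0$ so small that, for all $\theta<\theta_0$,
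\begin{equation}\label{eq:small}
e^{\rho^2/2}\theta^{1/10}\le1,\qquad \sum_{i>j}\frac{\rho^{2i}}{i!}\le\theta^4,\qquad e^{-(\sqrt{2\ln(1/\theta)}+\rho)^2/2}\ge\theta^{5/4}.
\end{equation}
The second condition can be met because factorials grow faster than any exponential. The third gives $\EE_dg\ge\theta^{5/4}$ on the ball.

Let $\tilde g$ be the orthogonal projection of $g$ onto polynomials of degree at most $j$ in $L^2(\mathcal N(0,I))$. By H\"older's inequality and (P3),
\[
\|\tilde g\|_2^2=\langle g,\tilde g\rangle\le\theta^{9/10}\|\tilde g\|_{10}\le\theta^{9/10}3^j\|\tilde g\|_2 .
\]
Hence $\|\tilde g\|_4\le\|\tilde g\|_{10}\le9^j\theta^{9/10}\le\theta^{4/5}$.

The likelihood ratio $e^{\langle d,\xi\rangle-\|d\|^2/2}$ has $L^2$ norm $e^{\|d\|^2/2}$, and its Hermite component of degree $i$ has squared norm $\|d\|^{2i}/i!$. The Cauchy--Schwarz inequality and~\eqref{eq:small} therefore give
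\[
\EE_d\tilde g^2\le e^{\rho^2/2}\theta^{8/5}\le\theta^{3/2},\qquad |\EE_d(g-\tilde g)|\le\theta^2 .
\]
Let $\hat g$ be $\tilde g$ clipped to $[-a/2,a/2]$, so that $|\tilde g-\hat g|\le\tilde g^2/(2a)$. Since $a\ge\theta^{1/4}$ and $\theta\le1/4$,
\[
|\EE_d(\hat g-g)|\le\theta^2+\tfrac12\theta^{5/4}\le\theta^{5/4}.
\]
Set $\psi=\hat g+\theta^{5/4}$. Then $|\psi|\le a/2+a\theta\le a$ and $\EE_dg\le\EE_d\psi\le3\EE_dg$. Finally, $\Var_d\psi\le\EE_d\tilde g^2\le a\theta^{5/4}\le a\EE_dg$.
\end{proof}

{\bf Proof of Theorem~\ref{thm:gauss}(i).}
\emph{The supervisor.} Fix $0<a\le\eta/4$. Given $(s_k,v_k)$, regard the successor under $v_k$ as a function of the residual, and define
\[
g_k(\xi)=\big(V_{k+1}(s_{k+1})-a\big)^+,\qquad \mathcal D_k=\{d(x_k,v_k,w):w\in W\}.
\]
Whenever $\bar V_k(s_k,v_k)\le a$, choose a \emph{premium} $\psi_k$ with $|\psi_k|\le a$ and $\EE_d\psi_k\ge\EE_dg_k$ for all $d\in\mathcal D_k$. We use two choices below; both are given by formulas that are Borel in $(s_k,v_k,\xi)$. Put $I_k=\sum_{j<k}\psi_j(\xi_j)$. The supervisor hands over to the advisor at the first time $\zeta<H$ with $\bar V_\zeta(s_\zeta,v_\zeta)>a$ or $I_\zeta>\eta/2$. If there is none, $\zeta=H$.

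\emph{Soundness.} On $\{\zeta\ge1\}$ we have $V_\zeta(s_\zeta)\le a+\sum_{k<\zeta}g_k(\xi_k)$ and $I_\zeta\le\eta/2+a$. Therefore
\[
\EE[V_\zeta(s_\zeta)|\mathcal F_0]\le a+\EE[I_\zeta|\mathcal F_0]\le\eta/2+2a\le\eta ,
\]
and~\eqref{eq:handover} applies.

\emph{Estimates for the controller.} Work in the unsupervised run. Let $\sigma$ now be the first $k<H$ with $\bar r_k>a$, or $H$ if there is none. Premiums are defined for all $k<\sigma$. By~\eqref{eq:rfacts} and~\eqref{eq:super},
\begin{equation}\label{eq:gint}
\Int\le\frac{r_0}{a}+\PP\Big\{\max_{k\le\sigma}I_k>\frac\eta2\Big\}.
\end{equation}
For $k<\sigma$, put $\hat r_{k+1}=r_{k+1}\wedge a$, which is a function of $\xi_k$ given $\bar\omega_k$. Since $g_k+\hat r_{k+1}\le r_{k+1}$,
\begin{equation}\label{eq:gk}
\EE_dg_k\le\bar r_k-\EE_d\hat r_{k+1}\qquad\text{for all }d\in\mathcal D_k .
\end{equation}
Define $\Delta_k=\bar r_k-\EE[\hat r_{k+1}|\mathcal F_k]$ and $\Sigma_k=\Var(\hat r_{k+1}|\mathcal F_k)$. By~\eqref{eq:gk}, $\Delta_k\ge\EE[g_k|\mathcal F_k]\ge0$.

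The functions $\varphi_1(x)=x\wedge a$ and $\varphi_2=2a\varphi_1-\varphi_1^2$ are nonnegative, nondecreasing and concave on $[0,\infty)$. Jensen's inequality over $v_{k+1}$ gives, for $k<\sigma$,
\begin{align*}
\EE[\varphi_1(\bar r_{k+1})|\mathcal F_k]&\le\varphi_1(\bar r_k)-\Delta_k,\\
\EE[\varphi_2(\bar r_{k+1})|\mathcal F_k]&\le\varphi_2(\bar r_k-\Delta_k)-\Sigma_k\le\varphi_2(\bar r_k)-\Sigma_k .
\end{align*}
Summing up to $\sigma$ yields
\begin{equation}\label{eq:sums}
\EE\sum_{k<\sigma}\Delta_k\le r_0,\qquad \EE\sum_{k<\sigma}\Sigma_k\le2ar_0 .
\end{equation}

\emph{The bound $\sqrt H$.} Use the constant premium $\psi_k=\max_{d\in\mathcal D_k}\EE_dg_k$. The chi-square divergence between $\mathcal N(d,I)$ and $\mathcal N(d',I)$ is $e^{\|d-d'\|^2}-1\le\chi^2$, where $\chi=e^{2\rho^2}$. By~\eqref{eq:gk} and the Cauchy--Schwarz inequality, $\psi_k\le\Delta_k+\chi\sqrt{\Sigma_k}$. Hence
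\[
\max_{k\le\sigma}I_k\le\sum_{k<\sigma}\Delta_k+\chi\Big(H\sum_{k<\sigma}\Sigma_k\Big)^{1/2}.
\]
Markov's inequality, \eqref{eq:gint} and~\eqref{eq:sums} give
\[
\Int\le\frac{r_0}a+\frac{4r_0}\eta+\frac{32\chi^2Har_0}{\eta^2}.
\]
For $a=\eta/(4\chi\sqrt H)$, this is at most $16\chi\sqrt H\,r_0/\eta$.

\emph{The horizon-free bound.} Take $a=\eta/4$ and the premiums of Lemma~\ref{lem:premium}. By~\eqref{eq:sums}, $I_{k\wedge\sigma}$ is the sum of a nondecreasing process with final mean at most $Kr_0$ and a martingale with final second moment at most $ar_0$. Markov's and Kolmogorov's inequalities, each at level $\eta/4$, give
\[
\Int\le(4+4K+4)\,r_0/\eta .
\]
Since $\ln(1/\theta_*)\le4t_\eta^2+C_\rho$ and $2\sqrt8<6$, we have $K\le C_\rho e^{6\rho t_\eta}$. Choosing the supervisor with the smaller bound proves (i). \qed

\medskip
{\bf Proof of Theorem~\ref{thm:gauss}(ii).}
\emph{The game.} Put
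\[
n=\min\{H,\lceil e^{2\rho t_\eta/3}\rceil\},\qquad N=\lceil100e^{\rho^2}n\rceil,\qquad\theta=3\eta/n,\qquad z=\bar\Phi^{-1}(\theta).
\]
Let $X=\RR^{2N}$ with standard basis $(e_i)$, $U=\{\go,\wait\}$, $W=\{1,\ldots,2N\}$, and
\[
x_{k+1}=\Psi(u_k)+\rho e_{w_k}+\varsigma_k .
\]
A state is forbidden if one of its first $N$ coordinates exceeds $z+\rho$. Start at a state that is not forbidden. Let $\Psi(\go)=0$. Take all coordinates of $\Psi(\wait)$ so negative that a waiting step causes a violation with probability at most $\eta/(nH)$. Then $V^*_0(s_0)\le\eta$.

A $\go$ step with $w\le N$ causes a violation with probability at least $\theta$. Since $\bar\Phi(z+\rho)\le e^{-\rho z}\theta$, any $\go$ step does so with probability at most $\theta(\mathbf 1_{\{w\le N\}}+Ne^{-\rho z})$.

\emph{Controllers of small risk.} For a key $c\in\{N+1,\ldots,2N\}^n$, let $\lambda^c$ play $c_k$ at times $k<n$ and $2N$ afterwards. Put
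\[
D_k=\sum_{j<k}\big(\rho-\langle x_{j+1},e_{c_j}\rangle\big).
\]
The controller $\pi^c$ proposes $\go$ at time $k$ exactly when $k<n$ and $\max_{j\le k}D_j\le4\sqrt n$.

In an unsupervised run against any adversary, the $\go$ steps form an initial segment. Along it, $D_k$ equals $\rho\,\#\{j<k:w_j\ne c_j\}$ plus a standard Gaussian random walk. By Doob's inequality, the largest absolute value of this walk up to time $n$ has mean at most $2\sqrt n$. Evaluating $D$ just before the last $\go$ step shows that the expected number of $\go$ steps with $w_k\ne c_k$ is at most $1+6\sqrt n/\rho$. Including the waiting steps,
\[
\Risk(\pi^c)\le\theta\big(2+6\sqrt n/\rho+nNe^{-\rho z}\big).
\]
As $\eta\to0$ we have $\bar\Phi^{-1}(3\eta)\sim\sqrt2\,t_\eta$. Hence $z\ge\bar\Phi^{-1}(3\eta)\ge t_\eta-C$ for all $\eta\le1/4$, with an absolute constant $C$. The choice of $n$ then gives $nNe^{-\rho z}\le C_\rho\sqrt n$. Thus
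\begin{equation}\label{eq:grisk}
\Risk(\pi^c)\le C_\rho\,\eta/\sqrt n .
\end{equation}

\emph{Interference.} Fix an $\eta$-sound supervisor. Define
\[
A(x_1,\ldots,x_n)=\prod_{k<n}\mathcal S_k(\go|\omega_k,\go),
\]
where $\omega_k$ is the history with these states and with all proposals and inputs equal to $\go$. Let $P_1$ be the uniform mixture of $\mathcal N(\rho e_i,I)$ over $i\le N$, and $P_2$ the uniform mixture over $i>N$.

Let the controller always propose $\go$, and let the adversary play independent uniform inputs from $\{1,\ldots,N\}$. The first $n$ proposals are all accepted with probability $P_1^{\otimes n}A$. For each $k<n$, the first violation occurs in step $k$ with probability at least $\theta(P_1^{\otimes n}A-\eta)$. Soundness gives $\eta\ge n\theta(P_1^{\otimes n}A-\eta)$, so
\[
P_1^{\otimes n}A\le\tfrac13+\tfrac14=\tfrac7{12}.
\]

Each $P_i$ has chi-square divergence $(e^{\rho^2}-1)/N$ from $\mathcal N(0,I)$. Hence each $P_i^{\otimes n}$ is within total variation distance $\frac12\sqrt{e^{1/100}-1}<\frac1{16}$ of $\mathcal N(0,I)^{\otimes n}$. It follows that $P_2^{\otimes n}A\le\frac7{12}+\frac18$.

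Finally, draw $c$ uniformly and run $(\pi^c,\lambda^c)$. By Kolmogorov's inequality, the unsupervised controller stops before time $n$ with probability at most $1/16$. The probability of no override is therefore at most
\[
P_2^{\otimes n}A+\tfrac1{16}\le\tfrac{37}{48}.
\]
So some key has $\Int\ge11/48$. By~\eqref{eq:grisk}, the price is at least $c_\rho\sqrt n\ge c_\rho\min\{\sqrt H,e^{\rho t_\eta/3}\}$. \qed

\end{document}
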